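# Optimality of the NVI adaptive policy for monotone partially observed replacement models, without aperiodicity

Claude

*Autonomous unpublished manuscript*

We study the non-stationary value iteration (NVI) adaptive policy for finite, partially observed replacement models in which the worst state is absorbing and reachable, and every observation is possible in every state. The parameter ranges over a bounded set with a known pattern of zero probabilities. If the true model is monotone, the expected cost of $n$ periods exceeds $n$ times the optimal average cost by at most a constant multiple of one plus the expected sum of the estimation errors. Strongly consistent estimates then make the policy optimal with probability one. This strengthens the two-state theorem of Sernik and Marcus [21]. The proof does not need value iteration to converge, and we show that convergence can fail even in their model. Without monotonicity, the recursive form of the policy obeys the same bound when the optimal policy has period at most two, and it can be suboptimal when the period is three.

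## 1. Introduction

At time $t$ the NVI adaptive policy takes an action that is greedy for the $t$-th value iterate, computed from estimates of the unknown parameter. Sernik and Marcus [21] considered it for a partially observed (PO) machine with two states and an unknown failure probability. Their theorem states that the policy minimizes the expected long-run average cost, provided that the estimates converge with probability one (w.p.1) and that replacement occurs infinitely often. They left for future work the finite-time behaviour of the policy and the effect of the quality of the estimates.

We improve that theorem in three ways.

- We allow monotone models with any finite numbers of states and observations. The transition law, the observation law and the costs may all be unknown, apart from the location of the zero probabilities.
- We do not assume that replacement occurs infinitely often, and we obtain optimality along almost every sample path.
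- For arbitrary estimates, we bound the expected excess cost of $n$ periods by $C(1+\sum_{t<n}E\delta_t)$. Here $\delta_t$ is the estimation error, and $C$ depends on the true model and the parameter set. As in the theorem of [21], the estimates are taken as given.

The main difficulty is periodicity. NVI originates in [5] and was developed for adaptive average cost control in [1] and [7]. These works, like the recent treatment of value iteration in [2], use conditions under which the relative value iterates converge. When optimal policies are periodic the iterates may oscillate, and their greedy policies need not be optimal [12], [20]. The usual remedy is to change the algorithm by an aperiodicity transformation [19].

In [21, Lemma 4.2] convergence is deduced from [8], but the aperiodicity required there can fail. Example 5.1 below is a counterexample to that lemma. In the same example, performing two iterations per period instead of one destroys optimality. Thus even the two-state case needs a new argument. We show that in a monotone model the oscillation may persist forever, and yet the unmodified NVI policy loses only a bounded amount through it. We know of no earlier result of this kind.

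Other adaptive policies for PO models have been analysed. The certainty equivalent policy is shown to be self-optimizing for a class of replacement problems in [6], and a related policy is studied in a scaling regime in [16]. Regret bounds are given for posterior sampling in [10], under assumptions on the concentration of the posterior, and for an optimistic algorithm in [18], under a known observation law and positive transition probabilities. None of these results concerns the NVI policy.

Section 2 introduces the model, and Section 3 the estimates. Section 4 defines the policy and proves the main theorem. Section 5 gives two examples that delimit the theorem, and Section 6 closes with some open questions.

## 2. A Multi-State Replacement Model

A machine has hidden state $x_t\in X=\{0,\dots,m\}$ and emits observations $y_t\in Y=\{0,\dots,\bar y\}$. The model is specified by a parameter $\theta=((M_y)_{y\in Y},\mu,c,R)$. There are two actions.

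- If $u_t=0$ (*produce*), the cost is $c(x_t)$. Given the past, $(x_{t+1},y_{t+1})=(j,y)$ with probability $M_y(x_t,j)$.
- If $u_t=1$ (*replace*), the cost is $R$. The new state $x_{t+1}$ has law $\mu$ and is independent of the past and of $y_{t+1}$.

Let $P=\sum_yM_y$, and let $J_n$ be the total cost of periods $0,\dots,n-1$. We always assume:

**(C1)** Every row of every $M_y$ has a positive sum.

**(C2)** Under $P$ the state $m$ is absorbing and can be reached from every state. Also, $c(i)<c(m)$ for $i<m$.

A *belief* is a probability row vector on $X$, and $e_i$ is the unit mass at $i$. Put
$$D_y(p)=pM_y\mathbf 1,\qquad T_yp=\frac{pM_y}{D_y(p)},\qquad \mathcal PZ(p)=\sum_yD_y(p)Z(T_yp).$$
Let $\mathcal F_t$ be generated by the observations, the actions and any independent randomization up to time $t$. The law $p_t$ of $x_t$ given $\mathcal F_t$ satisfies $p_{t+1}=T_{y_{t+1}}p_t$ if $u_t=0$, and $p_{t+1}=\mu$ if $u_t=1$.

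We call the model *monotone* if it also satisfies the following condition.

**(C3)** There is a partial order $\preceq$ on beliefs such that $\mu\preceq T_0\mu$ and, whenever $p\preceq p'$ and $y\le y'$:

(a) $pc<p'c$ unless $p=p'$;

(b) $T_yp\preceq T_{y'}p'$;

(c) $D_\cdot(p)$ is stochastically no larger than $D_\cdot(p')$.

**REMARK 2.1** Let $c$ be strictly increasing, and let $P$ and a positive observation matrix $Q$ be totally positive of order two. The standard properties of the likelihood ratio order (see [14]) give (C3) when $M_y(i,j)=Q(i,y)P(i,j)$ and $\mu=e_0P$. They also give it when $M_y(i,j)=P(i,j)Q(j,y)$ and $\mu=e_0$. The model of [21] is of the first kind, with $m=\bar y=1$, failure probability $P(0,1)$, and $Q(0,0)=Q(1,1)\in(1/2,1)$. There the order simply compares $p(1)$ with $p'(1)$.

We measure costs relative to a failed machine:
$$f=c(m)\mathbf 1-c,\qquad r=R-c(m),\qquad s=\sum_{k\ge0}P^kf .$$
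We use the classical reduction of replacement to optimal stopping with a price on time (cf. [3], [11]). For nonnegative prices $\ell_0,\ell_1,\dots$ let
$$F[\theta;\ell_0,\ell_1,\dots](p)=\sup_\tau E_p\sum_{k<\tau}(p_kf-\ell_k),$$
where $\tau$ ranges over the bounded stopping times of the observations of a machine that is never replaced. This function is convex, lies between $0$ and $ps$, and satisfies
$$F[\theta;\ell_0,\ell_1,\dots](p)=\big(pf-\ell_0+\mathcal PF[\theta;\ell_1,\dots](p)\big)^+.\tag{1}$$
Restricting the supremum to $\tau\le K$ lowers it by at most $\|P^Ks\|$, where $\|\cdot\|$ is the supremum norm. We call this the *truncation bound*.

In particular, $F[\theta;\lambda,\lambda,\dots]$ is continuous and nonincreasing in $\lambda\ge0$. Hence there is a unique $\lambda^*\ge0$ for which $Z^*=F[\theta;\lambda^*,\lambda^*,\dots]$ satisfies $\lambda^*=(Z^*(\mu)-r)^+$. By (1),
$$Z^*(p)+\lambda^*=\max\{pf+\mathcal PZ^*(p),\;Z^*(\mu)-r\}.\tag{2}$$
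This is the average cost optimality equation, and the optimal average cost is $V=c(m)-\lambda^*$. Never replacing is optimal exactly when $\lambda^*=0$.

Let $A^*(p)$ be the first entry of the maximum in (2) minus the second. The discrepancy function of Mandl [15] is
$$\Phi(p,0)=(-A^*(p))^+,\qquad\Phi(p,1)=A^*(p)^+ .$$
If a policy first replaces at time $\tau$, summing (2) along the process gives
$$\lambda^*E(\tau\wedge L)\le2\|s\|+E\sum_{k<\tau\wedge L}\Phi(p_k,0),\qquad L\ge1.\tag{3}$$

Suppose now that $\lambda^*>0$, so that $Z^*=(A^*)^+$. Let $\pi^*$ be the stationary policy that takes an action with $\Phi=0$, tossing a fair coin when both qualify. Start it from $\mu$ and let $\tau^*$ be its first replacement time. By (3), $E\tau^*<\infty$, and then by (2),
$$E_\mu\sum_{k<\tau^*}(p_kf-\lambda^*)=r+\lambda^*.\tag{4}$$
The *period* $d$ of the model is the greatest common divisor of the possible values of the cycle length $\tau^*+1$.

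## 3. The Parameter Estimates

Let $|\theta-\theta'|$ be the least $\delta$ such that:

- each entry of $M_y$ and of $\mu$ under $\theta'$ lies between $e^{-\delta}$ and $e^{\delta}$ times the same entry under $\theta$;
- corresponding costs differ by at most $\delta$.

The parameter space $\Theta$ is any set of finite diameter whose members satisfy (C1) and (C2). Its members therefore share their zero probabilities. In [21] the failure probability ranges over a compact subinterval of $(0,1)$, where this distance is equivalent to the usual one.

The true parameter is $\theta^*\in\Theta$. From now on, symbols without a parameter index refer to $\theta^*$. The estimates $\hat\theta_t\in\Theta$ form an arbitrary $(\mathcal F_t)$-adapted sequence. We write
$$\delta_t=|\hat\theta_t-\theta^*|,\qquad\Delta_n=1+\sum_{t<n}\delta_t .$$
From an arbitrary belief $\hat p_0$, the decision maker computes
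$$\hat p_{t+1}=T^{\hat\theta_t}_{y_{t+1}}\hat p_t\ \text{ if }u_t=0,\qquad\hat p_{t+1}=\mu_{\hat\theta_t}\ \text{ if }u_t=1.\tag{5}$$

As in [13], we measure the error of this filter in the Hilbert metric $d_H(p,p')=\inf\{\log(b/a):0<a,\ ap\le p'\le bp\}$. This metric ignores normalization and is not increased by a nonnegative matrix. Therefore $\min\{1,d_H(p_t,\hat p_t)\}\le\eta_t$, where
$$\eta_0=1,\qquad\eta_{t+1}=\min\{1,(1-u_t)\eta_t+2\delta_t\}.\tag{6}$$
If some steps of (5) use the newer estimate $\hat\theta_{t+1}$, one writes $\delta_t+\delta_{t+1}$ for $\delta_t$ in the bounds on the filter, and nothing else changes.

We use three conventions.

1. The symbols $C<\infty$ and $\gamma\in(0,1)$ denote nonrandom constants. They depend only on $\theta^*$, $\Theta$ and any tolerances already fixed, and may change from line to line. Since the $\delta_t$ are bounded, $\Delta_{n+K}\le C\Delta_n$ for fixed $K$. The numbers $\omega_t=\gamma^t+\sum_{j\le t}\gamma^{t-j}\delta_j$ satisfy $\sum_{t<n}\omega_t\le C\Delta_n$.

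2. A set $B$ of times is *thin* if $|B\cap[0,n)|\le C\Delta_n$ for all $n$, on every sample path. The set $\{t:\delta_t>\varepsilon\}$ is thin. So are finite unions of thin sets, and the times within a fixed distance of a thin set.

3. A *noise* is a finite linear combination of sums $\sum_{t<n}\nu_t$ of the following kind. The $\nu_t$ are uniformly bounded and, for some filtration $(\mathcal G_t)$ and some $K$, $\nu_t$ is $\mathcal G_{t+K}$-measurable with $E[\nu_t\mid\mathcal G_t]=0$. Each such sum splits into $K$ martingales with bounded increments. Hence a noise has mean zero and is $o(n)$ w.p.1. We write $X_n\lesssim\Delta_n$ if $X_n$ is at most $C\Delta_n$ plus a noise.

## 4. NVI Adaptive Policy

The dynamic programming operator is
$$H_\theta W(p)=\min\{pc_\theta+\mathcal P_\theta W(p),\;R_\theta+W(\mu_\theta)\}.$$
An *NVI adaptive policy* takes at time $t$ an action attaining the minimum in $H_{\hat\theta_t}W_t(\hat p_t)$. Ties may be broken in any nonanticipating way. We consider two forms.

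- The *plug-in form* has $W_t=H_{\hat\theta_t}^t0$. This is the policy of [21, (9)–(10)].
- The *recursive form* has $W_0=0$ and $W_{t+1}=H_{\hat\theta_t}W_t$, as in [5] and [1].

The two forms coincide when the parameter is known.

For $Z\ge0$ with $Z(e_m)=0$ define
$$G_\theta Z(p)=\max\{pf_\theta+\mathcal P_\theta Z(p),\;Z(\mu_\theta)-r_\theta\},\qquad\lambda_\theta(Z)=(Z(\mu_\theta)-r_\theta)^+,$$
$$N_\theta Z(p)=G_\theta Z(p)-\lambda_\theta(Z)=\big(pf_\theta+\mathcal P_\theta Z(p)-\lambda_\theta(Z)\big)^+.\tag{7}$$
The formula for $G_\theta$ applies to every bounded $Z$. This operator is monotone and commutes with the addition of constants. It is therefore nonexpansive both in $\|\cdot\|$ and in the span seminorm $\operatorname{sp}$.

If $Z=W(e_m)-W$, then $H_\theta W=c_\theta(m)+W(e_m)-G_\theta Z$ and $G_\theta Z(e_m)=\lambda_\theta(Z)$. Hence $\hat Z_t=W_t(e_m)-W_t$ equals $N^t_{\hat\theta_t}0$ in the plug-in form and $N_{\hat\theta_{t-1}}\cdots N_{\hat\theta_0}0$ in the recursive form. The policy produces if
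$$\hat A_t=\hat p_tf_{\hat\theta_t}+\mathcal P_{\hat\theta_t}\hat Z_t(\hat p_t)-\hat Z_t(\mu_{\hat\theta_t})+r_{\hat\theta_t}\tag{8}$$
is positive, and replaces if it is negative.

For any sequence $\theta_0,\theta_1,\dots$ in $\Theta$, we call
$$Z_0=0,\qquad Z_{t+1}=N_{\theta_t}Z_t$$
an *orbit*, with *prices* $\lambda_t=\lambda_{\theta_t}(Z_t)$. We put $\xi_t=\lambda_t-\lambda^*$, and $\xi_t=0$ for $t<0$.

Lemmas 4.1–4.6 are deterministic, and in them $\delta_t$ means $|\theta_t-\theta^*|$. They show that orbits are asymptotically periodic and describe the oscillation in a monotone model. Lemmas 4.7 and 4.8 concern the controlled process. The theorem is then proved by combining them.

**LEMMA 4.1** *There is $S<\infty$ with the following properties, where $\mathcal Z$ is the set of convex functions satisfying $0\le Z(p)\le S(1-p(m))$.*

*(a) All orbits and all functions $F[\theta;\ell]$, $\theta\in\Theta$, lie in $\mathcal Z$. Every orbit satisfies $Z_t(p)\le ps+C\omega_t$.*

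*(b) Let $Z,Z'\in\mathcal Z$ and $\theta\in\Theta$. When $(\theta,Z,p)$ is replaced by $(\theta^*,Z',p')$, each of $pf_\theta$, $\mathcal P_\theta Z(p)$ and $Z(\mu_\theta)-r_\theta$ changes by at most*
$$C\big(|\theta-\theta^*|+\|Z-Z'\|+\min\{1,d_H(p,p')\}\big).$$

*(c) If $\theta\to\theta^*$ and $\ell\to\ell'$ coordinatewise, then $F[\theta;\ell]\to F[\theta^*;\ell']$ uniformly.*

*(d) Every orbit satisfies $\big|\sum_{j\le t<n}\xi_t\big|\le C\big(1+\sum_{j\le t<n}\delta_t\big)$ for $0\le j<n$.*

**PROOF.** (a) The operators (7) preserve convexity. By induction $Z_t(p)\le ps_t$, where $s_0=0$ and $s_{t+1}=f_{\theta_t}+P_{\theta_t}s_t$. Since $\Theta$ has finite diameter, any product of $m$ matrices $P_\theta$ carries every state to $m$ with probability bounded away from zero. Thus the vectors $s_t$ and $s_\theta$, which vanish at $m$, have a common bound $S$, and $\|P_\theta^Ks_\theta\|\le C\gamma^K$. Also $s_{t+1}-s=P(s_t-s)+O(\delta_t)$, with all terms vanishing at $m$. This gives $\|s_t-s\|\le C\omega_t$.

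(b) We use a familiar property of bounded concave functions (cf. [17], [9]). Extend $U=S-Z$ to nonnegative vectors by positive homogeneity. The extension is concave and nonnegative, hence superadditive, hence nondecreasing in each coordinate. Consequently
$$e^{-\varepsilon}v\le v'\le e^\varepsilon v\quad\Longrightarrow\quad e^{-\varepsilon}U(v)\le U(v')\le e^\varepsilon U(v).$$
Apply this to $U(\mu_\theta)$ and to $\mathcal P_\theta U(p)=\sum_yU(pM_y^\theta)$, noting that $e^{-d_H}p\le p'\le e^{d_H}p$ for beliefs. If $d_H\ge1$, boundedness suffices. The remaining dependences are plainly Lipschitz.

(c) The truncation bound is uniform over $\Theta$. The truncated value is a maximum of finitely many linear functions of $p$, whose coefficients are continuous in $(\theta,\ell_0,\dots,\ell_{K-1})$.

(d) By (b), $Z_{t+1}+\lambda_t=GZ_t+O(\delta_t)$, while $GZ^*=Z^*+\lambda^*$. Nonexpansiveness gives
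$$\Big\|Z_n+\sum_{j\le t<n}\xi_t-Z^*\Big\|\le S+C\sum_{j\le t<n}\delta_t .$$
Evaluate at $e_m$. ■

By (b), $Z_{t+1}(p)\ge pf+\mathcal PZ_t(p)-\lambda_t-C\delta_t$. Iterating this and using $Z_t\ge0$, we get, for every possibly randomized stopping time $\tau$,
$$\lambda_t+r\ge E_\mu\sum_{k<\tau\wedge t}\big(p_kf-\lambda_{t-1-k}-C\delta_{t-1-k}\big)-C\delta_t.\tag{9}$$
The orbit is held fixed in this expectation.

When $\lambda^*>0$, write $\sigma_t=\xi_t+\xi_{t-1}+\dots+\xi_{t-d+1}$.

**LEMMA 4.2** *If $\lambda^*>0$, every orbit satisfies*
$$\sum_{t<n}|\sigma_t|\le C\Delta_n,\qquad\sum_{t<n}\|Z_{t+d}-Z_t\|\le C\Delta_n .$$

**PROOF.** Let $a_k=\Pr\{\tau^*\ge k\}$, a summable sequence, and let $*$ denote convolution on the nonnegative integers. Take $\tau=\tau^*$ in (9) and use (4). The terms of (4) with $k\ge t$ contribute at most $\mu P^ts\le C\gamma^t$. Therefore
$$(a*\xi)_t\ge-C\gamma^t-C(a*\delta)_t .$$
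On the other hand, by Lemma 4.1(d),
$$\sum_{t<n}(a*\xi)_t=\sum_ka_k\sum_{t<n-k}\xi_t\le C\Delta_n .$$
Together these give $\sum_{t<n}|(a*\xi)_t|\le C\Delta_n$.

We invert the convolution as in [4]. By Wiener's lemma, a power series with absolutely summable coefficients and no zero in $|z|\le1$ has a reciprocal with absolutely summable coefficients. Put $w(z)=\sum_ja_{jd}z^{jd}$. Since $a_k$ is constant for $jd\le k<(j+1)d$, we have
$$a*\xi=w*\sigma,\qquad(1-z^d)w(z)=1-Ez^{\tau^*+1}.$$
In the closed disc the last expression vanishes only where $z^d=1$, and there $w(z)=w(1)>0$. So Wiener's lemma applies to $w$, and the first bound follows.

For the second bound, iterate (7) $K$ times:
$$Z_{t+K}(p)=\max_{\tau\le K}E_p\Big[\sum_{k<\tau}(p_kf-\lambda_{t+K-1-k})+Z_t(p_K)1_{\{\tau=K\}}\Big]+O\Big(\sum_{t\le j<t+K}\delta_j\Big).$$
The maximum is nonnegative, so a maximizer satisfies $\Pr\{\tau=K\}\sum_{t\le j<t+K}\lambda_j\le2S$. By Lemma 4.1(d) we can fix $K$ so that this sum of prices is at least $4S$ whenever $\sum_{t\le j<t+K}\delta_j\le1$. Comparing the formulas at $t$ and $t+d$ gives
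$$\|Z_{t+K+d}-Z_{t+K}\|\le\tfrac12\|Z_{t+d}-Z_t\|+\sum_{t\le j<t+K}|\lambda_{j+d}-\lambda_j|+C\sum_{t\le j<t+K+d}\delta_j .$$
If the last sum exceeds $1$, this inequality holds by boundedness. Sum over $t<n$ and use $\lambda_{j+d}-\lambda_j=\sigma_{j+d}-\sigma_{j+d-1}$. ■

The aperiodic case is handled by a span contraction in the spirit of [22].

**LEMMA 4.3** *If $\lambda^*>0$ and $d=1$, every orbit satisfies $\|Z_t-Z^*\|\le C\omega_t$.*

**PROOF.** Let $Z\in\mathcal Z$ and $b=\operatorname{sp}(Z-Z^*)\le2S$. Let $\Psi_n$ be $Z^*+n\lambda^*-G^nZ$ plus the constant that makes $\inf\Psi_0=0$. By (2),
$$\Psi_{n+1}(p)=\min\{\Phi(p,0)+\mathcal P\Psi_n(p),\;\Phi(p,1)+\Psi_n(\mu)\}.$$
Thus $\Psi_n$ is the value of an $n$-stage problem with running cost $\Phi$ and terminal cost $\Psi_0$. Since $\min_u\Phi(p,u)=0$, its infimum is nondecreasing in $n$ and its supremum is at most $b$.

Fix an integer $L\ge8S/\lambda^*$. By (3), from any belief both $\pi^*$ and an optimal $L$-stage policy replace before time $L$ with probability at least $1/2$. Let $(\rho_n)$ be the renewal sequence of $\tau^*+1$. Since $d=1$, there is $n_0$ with $\rho_n>0$ for $n\ge n_0$. Put $K=2L+n_0$ and $\rho=\frac12\min_{n_0\le n\le K}\rho_n$.

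If $\Psi_j(\mu)\ge b/2$ for all $j<L$, following the optimal $L$-stage policy shows that $\Psi_L\ge b/4$. Hence $\Psi_K\ge b/4$. Otherwise $\Psi_j(\mu)<b/2$ for some $j<L$. Under $\pi^*$, from any belief, $p_{K-j}=\mu$ with probability at least $\rho$. Hence $\Psi_K\le(1-\rho/2)b$.

In both cases $\operatorname{sp}(G^KZ-Z^*)\le(1-\rho/2)b$. By Lemma 4.1(b) and nonexpansiveness,
$$\operatorname{sp}(Z_{t+K}-Z^*)\le(1-\rho/2)\operatorname{sp}(Z_t-Z^*)+C\sum_{t\le j<t+K}\delta_j .$$
Iterate, and note that $Z_t-Z^*$ vanishes at $e_m$. ■

We turn to periodic monotone models. A *node of age $k$* is a belief of the form $T_{y_k}\cdots T_{y_1}\mu$.

**LEMMA 4.4** *Suppose that (C3) holds, $\lambda^*>0$ and $d\ge2$. Then $A^*>0$ at all nodes of age at most $d-2$, and $A^*<0$ at all older nodes. In particular $\tau^*=d-1$. Moreover, there are numbers $0\le\beta<\lambda^*<\alpha<\alpha'$ such that:*

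- *$pf\ge\alpha'$ at nodes of age at most $d-3$;*
- *the minimum of $pf$ over nodes of age $d-2$ is $\alpha$;*
- *$pf\le\beta$ at nodes of age at least $d-1$, with equality at some node of age $d-1$.*

**PROOF.** By (C3), the operator $\mathcal P$ preserves $\preceq$-nonincreasing functions (cf. [14]). Hence, by (1) and the truncation bound, $Z^*$ and $A^*$ are nonincreasing. Write $T_+=T_{\bar y}$, $\underline p_k=T_0^k\mu$ and $\bar p_k=T_+^k\mu$. Both sequences are nondecreasing, and every node of age $k$ lies between $\underline p_k$ and $\bar p_k$.

Since $\tau^*$ is finite, there is a least $n$ with $A^*(\bar p_n)\le0$. Then $A^*>0$ at all nodes of age less than $n$. By (C1), $\pi^*$ reaches every node of age $n$ with positive probability, and so $\Pr\{\tau^*=n\}>0$.

Suppose that $A^*(\underline p_n)\ge0$. Consider the nodes $p^{(j)}=T_+^{n-j}\underline p_j$, $0\le j\le n$, and take the least $j$ with $A^*(p^{(j)})\ge0$. If $j=0$, then $T_+p^{(0)}\succeq\bar p_n$. If $j\ge1$, then $T_+p^{(j)}\succeq p^{(j-1)}$. In either case $A^*(T_+p^{(j)})\le0$. Hence $\Pr\{\tau^*=n+1\}>0$, which contradicts $d\ge2$.

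Thus $A^*(\underline p_n)<0$. It follows that $A^*<0$ at all nodes of age at least $n$, and that $d=n+1$.

Now $Z^*=(A^*)^+$ vanishes at nodes of age at least $d-1$. So $A^*(p)=pf-\lambda^*$ at nodes of age at least $d-2$. Take $\alpha=\bar p_{d-2}f$ and $\beta=\underline p_{d-1}f$. If $d=2$, any $\alpha'>\alpha$ will do. If $d\ge3$, take $\alpha'=\bar p_{d-3}f$. Were $\alpha'=\alpha$, (C3)(a) would give $\bar p_{d-3}=\bar p_{d-2}$, and hence $\bar p_{d-2}=\bar p_{d-1}$. This is impossible, because $A^*$ has opposite signs at the last two beliefs. ■

**LEMMA 4.5** *Under the hypotheses of Lemma 4.4, consider an orbit, and let $z_t$ be the supremum of $Z_t$ over the nodes of age at least $d-1$. For every $\varepsilon>0$, the times at which $\lambda_t\notin[\beta-\varepsilon,\alpha+\varepsilon]$ or $z_t>\varepsilon$ form a thin set.*

**PROOF.** Modify the rule $\tau^*=d-1$ in two ways. The first modification stops one period earlier along one observation string that leads to $pf=\alpha$ at age $d-2$. The second stops one period later along one string that leads to $pf=\beta$ at age $d-1$. These strings have probabilities $\kappa_1,\kappa_2>0$. For $t\ge d$, (9) and (4) give
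$$\sigma_t+C\sum_{j=t-d}^t\delta_j\ge\max\{\kappa_1(\lambda_{t-d+1}-\alpha),\;\kappa_2(\beta-\lambda_{t-d})\}.$$
By Lemma 4.2, $\sum_{t<n}\operatorname{dist}(\lambda_t,[\beta,\alpha])\le C\Delta_n$. This proves the assertion about the prices.

Next, (7) gives $z_{t+1}\le(z_t+\beta-\lambda_t+C\delta_t)^+$. Since $\beta<\lambda^*$, Lemma 4.1(d) provides an $L$ such that, for $t\ge L$,
$$S+\sum_{t-L\le j<t}(\beta-\lambda_j+C\delta_j)<0\quad\text{whenever}\quad\sum_{t-L\le j<t}\delta_j\le1 .$$
For such $t$, iterating the recursion $L$ times eliminates the initial value $z_{t-L}\le S$ and leaves
$$z_t\le\sum_{t-L\le j<t}\big((\beta-\lambda_j)^++C\delta_j\big).$$
The remaining times form a thin set. Hence $\sum_{t<n}z_t\le C\Delta_n$. ■

The plug-in form may use a different orbit at each time. We therefore need to know that a small error in the parameter cannot shift the oscillation, however many iterations are performed.

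**LEMMA 4.6** *Suppose that $\lambda^*>0$, and that $d=1$ or (C3) holds. For every $\varepsilon>0$ there are $t_0$ and $\delta>0$ such that $\|N_\theta^t0-N^t0\|\le\varepsilon$ whenever $t\ge t_0$, $\theta\in\Theta$ and $|\theta-\theta^*|\le\delta$.*

**PROOF.** For $d=1$ this follows from Lemma 4.3. Let $d\ge2$ and consider the orbit $N^t0$, for which $\Delta_n=1$ and thin sets are finite. By Lemmas 4.2 and 4.5, its prices satisfy $\lambda_t-\ell_t\to0$, where $(\ell_t)_{t\in\mathbb Z}$ is $d$-periodic, has mean $\lambda^*$, and takes values in $[\beta,\alpha]$.

For $\zeta\in[0,1)$ define
$$v_\theta=\frac1d\Big(E^\theta_{\mu_\theta}\sum_{k<d-1}p_kf_\theta-r_\theta\Big),\qquad\ell_t^{\theta,\zeta}=v_\theta+(1-\zeta)(\ell_t-\lambda^*).$$
When these prices are nonnegative, put $F_t^{\theta,\zeta}=F[\theta;\ell_{t-1}^{\theta,\zeta},\ell_{t-2}^{\theta,\zeta},\dots]$. By (4), $v_{\theta^*}=\lambda^*$. By (7),
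$$N^t0(p)=\max_{\tau\le t}E_p\sum_{k<\tau}(p_kf-\lambda_{t-1-k}),$$
so the truncation bound gives $\|N^t0-F_t^{\theta^*,0}\|\to0$.

Fix $\zeta>0$. We claim that, for $\theta$ near $\theta^*$,
$$N_\theta F_t^{\theta,\zeta}=F_{t+1}^{\theta,\zeta}\quad\text{for all }t.\tag{10}$$
At $\theta=\theta^*$ the prices lie strictly between $\beta$ and $\alpha$. By Lemma 4.4, $F_t^{\theta^*,\zeta}$ then vanishes at nodes of age at least $d-1$, and
$$pf_\theta-\ell_t^{\theta,\zeta}+\mathcal P_\theta F_t^{\theta,\zeta}(p)$$
is positive at nodes of age at most $d-2$ and negative at nodes of age $d-1$. These are finitely many strict inequalities. By Lemma 4.1(b),(c) they persist for nearby $\theta$ at the corresponding nodes of $\theta$, and the prices remain positive. Hence (1) yields
$$F_t^{\theta,\zeta}(\mu_\theta)=E^\theta_{\mu_\theta}\sum_{k<d-1}(p_kf_\theta-\ell^{\theta,\zeta}_{t-1-k})=r_\theta+\ell_t^{\theta,\zeta}.$$
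Now (1) and (7) give (10).

Given $\varepsilon$, make the following choices in turn, using Lemma 4.1.

1. Choose $\zeta>0$ with $\|F_t^{\theta^*,\zeta}-F_t^{\theta^*,0}\|\le\varepsilon$ for all $t$.
2. Choose $t_0$ with $\|N^t0-F_t^{\theta^*,0}\|\le\varepsilon$ for $t\ge t_0$.
3. Choose $\delta$ so that $|\theta-\theta^*|\le\delta$ implies (10), $\|N_\theta^{t_0}0-N^{t_0}0\|\le\varepsilon$, and $\|F_t^{\theta,\zeta}-F_t^{\theta^*,\zeta}\|\le\varepsilon$ for all $t$.

Then $\operatorname{sp}(N_\theta^t0-F_t^{\theta,\zeta})\le8\varepsilon$ at $t=t_0$. By (10) and nonexpansiveness, the same holds at all later times. The difference vanishes at $e_m$, so $\|N_\theta^t0-N^t0\|\le11\varepsilon$ for $t\ge t_0$. ■

We return to the controlled process. From now on $(Z_t,\lambda_t)$ denotes the *reference orbit*. It has $\theta_t=\hat\theta_t$ in the recursive form, so that $Z_t=\hat Z_t$, and $\theta_t\equiv\theta^*$ in the plug-in form. In both cases the preceding bounds hold on every path with the actual errors $\delta_t$. The set
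$$B_\varepsilon=\{t:\delta_t>\varepsilon\ \text{ or }\ \|\hat Z_t-Z_t\|>\varepsilon\}$$
is always thin in the recursive form. In the plug-in form it is thin under the hypotheses of Lemma 4.6.

**LEMMA 4.7** *If $\lambda^*>0$ and every $B_\varepsilon$ is thin, then $\sum_{t<n}\eta_t\lesssim\Delta_n$.*

**PROOF.** By Lemma 4.1(d) there is $L$ such that any $L$ consecutive times with total error at most $1$ include a time at which the price is at least $\lambda^*/2$. For $Z\in\mathcal Z$ and $\theta\in\Theta$ we have $pf_\theta+\mathcal P_\theta Z(p)\le C_1(1-p(m))$ with a fixed $C_1$. Put $\varepsilon_1=\lambda^*/(8C_1)$.

By (C2), choose $K>L$ so that, in the absence of replacement,
$$E_p\sum_{K-L\le k<K}(1-p_k(m))\le\varepsilon_1\quad\text{for all }p .$$
For each $p$, let $\mathbf y(p)$ be the lexicographically first string of $K$ observations along which this sum is at most $\varepsilon_1$.

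Let $\varepsilon\le1/(3K)$. Suppose that $[t,t+K)$ contains no replacement, that it misses $B_\varepsilon$, and that the next $K$ observations are $\mathbf y(\hat p_t)$. In this interval the filter (5) is within Hilbert distance $2K\varepsilon$ of the $\theta^*$-filter started from $\hat p_t$. Hence $1-\hat p_j(m)\le2\varepsilon_1$ at the last $L$ times $j$ of the interval. At one of these times $\lambda_j\ge\lambda^*/2$, and by Lemma 4.1(b),
$$\hat A_j\le\lambda^*/4-\lambda^*/2+C\varepsilon,$$
with $C$ independent of $\varepsilon$. Fix $\varepsilon$ so small that this is negative. The policy then replaces at time $j$, a contradiction.

Let $I_t$ indicate that $[t,t+K)$ contains no replacement and that the next $K$ observations are not $\mathbf y(\hat p_t)$. If $\kappa>0$ is the least row sum in (C1), then $E[I_t\mid\mathcal F_t]\le1-\kappa^K$. By (6) and the preceding paragraph,
$$\eta_{t+K}\le\eta_tI_t+1_{\{[t,t+K)\cap B_\varepsilon\ne\emptyset\}}+2\sum_{t\le j<t+K}\delta_j .$$
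Summing over $t<n$ gives
$$\kappa^K\sum_{t<n}\eta_t\le C\Delta_n+\sum_{t<n}\eta_t\big(I_t-E[I_t\mid\mathcal F_t]\big),$$
and the last sum is a noise. ■

**LEMMA 4.8** *Let $g_t=(1-u_t)p_tf-u_tr$. Under any policy, the quantities*
$$J_n-nV,\qquad\sum_{t<n}(\lambda^*-g_t),\qquad\sum_{t<n}\Phi(p_t,u_t)$$
*differ from one another by a noise plus a term bounded by $C$.*

**PROOF.** By (2),
$$\Phi(p_t,u_t)=\lambda^*-g_t+Z^*(p_t)-E[Z^*(p_{t+1})\mid\mathcal F_t],$$
which relates the last two quantities. The first two differ by $\sum_{t<n}(1-u_t)(f(x_t)-p_tf)$. Put $\chi_t=s(x_t)-p_ts$. Since $f=s-Ps$,
$$(1-u_t)(f(x_t)-p_tf)=\chi_t-\chi_{t+1}-u_t\chi_t$$
up to two bounded martingale differences. One comes from $s(x_{t+1})$ given the whole past, and the other from $p_{t+1}s$ given $\mathcal F_t$.

Finally, enlarge $\mathcal F_t$ by the states $x_j$ at the replacement times $j<t$. A new machine is independent of its predecessors, so $x_t$ still has conditional law $p_t$. Hence $u_t\chi_t$ is a martingale difference for the enlarged filtration. ■

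These lemmas lead to our main result.

**THEOREM** *Let $\Theta$ be a set of finite diameter whose members satisfy (C1) and (C2). Let $\theta^*\in\Theta$, and let $(\hat\theta_t)$ be any adapted estimates in $\Theta$. Consider an NVI adaptive policy of either form, and suppose that one of the following holds for the true model:*

*(i) never replacing is optimal, that is, $\lambda^*=0$;*

*(ii) $\lambda^*>0$ and $d=1$;*

*(iii) $\lambda^*>0$, $d=2$, and the recursive form is used;*

*(iv) the model is monotone, with no restriction on $\lambda^*$ or on the period.*

*Then there is a constant $C$, depending only on $\theta^*$ and $\Theta$, such that for all initial beliefs and all $n$,*
$$-C\le EJ_n-nV\le C\Big(1+\sum_{t<n}E\delta_t\Big).\tag{11}$$
*Moreover, w.p.1,*
$$V\le\liminf_{n\to\infty}\frac{J_n}n\le\limsup_{n\to\infty}\frac{J_n}n\le V+C\limsup_{n\to\infty}\frac1n\sum_{t<n}\delta_t.\tag{12}$$
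*In particular, the policy is average cost optimal if $n^{-1}\sum_{t<n}\delta_t\to0$ in probability. It is optimal along almost every path if this convergence holds w.p.1.*

**PROOF.** The lower bounds hold for every policy, by Lemma 4.8 and $\Phi\ge0$. For the upper bounds it suffices to prove
$$\sum_{t<n}\Phi(p_t,u_t)\lesssim\Delta_n.\tag{13}$$
The bounds of Lemmas 4.1(a) and 4.3 apply to $\hat Z_t$ in both forms. For the plug-in form, apply them to the orbit with constant parameter $\hat\theta_t$, which gives an error $C(\gamma^t+\delta_t)\le C\omega_t$.

*Case (i).* Here $Z^*(p)=ps$ and $r\ge\mu s$. Thus $\Phi(p,0)=0$ and $\Phi(p,1)=ps+r-\mu s$. If $u_t=1$, then $\hat A_t\le0$, and Lemma 4.1(a),(b) gives
$$p_tf+(r-\mu s)\le C(\omega_t+\eta_t).$$
Both terms on the left are nonnegative, and $s\le Cf$ by (C2). Hence $\Phi(p_t,u_t)\le C(\omega_t+u_t\eta_t)$. By (6), $u_t\eta_t\le\eta_t-\eta_{t+1}+2\delta_t$. Summing proves (13).

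*Case (ii).* The action is determined by the sign of $\hat A_t$, so
$$\Phi(p_t,u_t)\le|A^*(p_t)-\hat A_t|\le C(\omega_t+\eta_t)$$
by Lemmas 4.1(b) and 4.3. Now apply Lemma 4.7.

*Case (iii).* Here $\hat Z_t=Z_t$. By Lemma 4.1(b) and the choice of $u_t$,
$$g_t+E[Z_t(p_{t+1})\mid\mathcal F_t]\ge Z_{t+1}(p_t)+\lambda_t-C(\delta_t+\eta_t).$$
Sum over $t<n$, and pair $Z_{t+1}(p_t)$ with $Z_{t-1}(p_t)$. Up to a noise,
$$\sum_{t<n}(\lambda^*-g_t)\le-\sum_{t<n}\xi_t+\sum_{t<n}\|Z_{t+2}-Z_t\|+C\Delta_n+C\sum_{t<n}\eta_t .$$
Lemmas 4.1(d), 4.2, 4.7 and 4.8 give (13).

*Case (iv).* By cases (i) and (ii) we may assume $\lambda^*>0$ and $d\ge2$. We show that, apart from exceptional times, every wrong action lowers the sum of the $\xi_t$ by a fixed amount. Lemma 4.1(d) then limits the number of wrong actions.

Let $0<\varepsilon<1$. Let $B$ be the union of $B_\varepsilon$, the thin set of Lemma 4.5, and $\{t:\eta_t>\varepsilon\}$. For $t\notin B$, (8) and Lemma 4.1(b) give
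$$u_t=1\ \Longrightarrow\ \lambda_t\ge p_tf-C\varepsilon,\qquad u_t=0\ \Longrightarrow\ \lambda_t\le p_tf+\mathcal PZ_t(p_t)+C\varepsilon,\tag{14}$$
with $C$ independent of $\varepsilon$.

Let $t_1<t_2<\cdots$ be the replacement times, with $t_i=\infty$ if there are fewer than $i$ replacements. By (6), all times $t\le t_1$ belong to $B$. For $t_i<t\le t_{i+1}$, the belief $p_t$ is a node of age $t-t_i-1$.

Put $\varepsilon_0=\frac12\min\{\alpha-\lambda^*,\lambda^*-\beta\}$. By (14) and Lemma 4.4, we can fix $\varepsilon$ so small that the following hold at every $t\notin B$.

- There is no replacement at an age of at most $d-3$, since it would require $\alpha'-C\varepsilon\le\lambda_t\le\alpha+\varepsilon$.
- A replacement at age $d-2$ implies $\xi_t\ge\varepsilon_0$.
- Production at an age of at least $d-1$ implies $\xi_t\le-\varepsilon_0$, since $p_tf\le\beta$ and $\mathcal PZ_t(p_t)\le z_t\le\varepsilon$.

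Call $t\notin B$ an *early error* in the second situation and a *late error* in the third. At all other $t\notin B$ we have $\Phi(p_t,u_t)=0$ by Lemma 4.4. Let $Q_n$ be the number of errors before time $n$, and let $b_n=|B\cap[0,n)|$. Then
$$\sum_{t<n}\Phi(p_t,u_t)\le C(Q_n+b_n),\qquad b_n\le C\Big(\Delta_n+\sum_{t<n}\eta_t\Big).\tag{15}$$

Split $[t_1,n)$ into the blocks $[t_i,t_{i+1}\wedge n)$, and write $t_i'=t_i+d-1$. There are three kinds of block.

1. *The block has at least $d$ elements.* Its first $d$ values of $\xi$ add up to $\sigma_{t_i'}$. Each later time in the block is either a late error, contributing at most $-\varepsilon_0$, or a member of $B$, contributing at most $C$.

2. *The block is shorter, $t_{i+1}<n$, and $t_{i+1}\notin B$.* Then $t_{i+1}=t_i'$ is an early error. The sum of $\xi$ over the block is $\sigma_{t_i'}-\xi_{t_i'}\le\sigma_{t_i'}-\varepsilon_0$.

3. *The block is shorter, and either it is the last block or $t_{i+1}\in B$.* The sum of $\xi$ over it is at most $C$.

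Every error before time $n$ is counted exactly once. In blocks of the first two kinds the indices $t_i'$ are distinct and less than $n$. Consequently
$$\sum_{t<n}\xi_t\le\sum_{t<n}|\sigma_t|-\varepsilon_0Q_n+C(1+b_n).$$
Lemmas 4.1(d) and 4.2 now give $Q_n\le C(\Delta_n+b_n)$. Together with (15) and Lemma 4.7, this proves (13). ■

**REMARK 4.1** By Remark 2.1, case (iv) contains the theorem of [21]. Only the true parameter has to be monotone, not the estimates. In all four cases, (11) gives a bounded excess cost when the parameter is known, and an excess cost $O(\sqrt n)$ for any estimates with $E\delta_t=O(t^{-1/2})$.

## 5. Two Examples

In both examples the parameter is known, and no ties occur along the controlled process.

**EXAMPLE 5.1** *In the model of [21], value iteration need not converge, and doubling its speed can destroy optimality.*

Take failure probability $3/4$, probability of a correct observation $3/5$, $c=(0,240)$ and $R=252$. Then $r=12$, $\mu f=60$, $(T_0\mu)f=20$ and $D_0(\mu)=9/20$. At every node other than $\mu$ and $T_0\mu$ we have $pf<11$. It follows that $\lambda^*=24$, $V=216$ and $d=2$.

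By (7), $\lambda_0=0$, $\lambda_1=48$ and $\lambda_2=15$. Induction shows that for $j\ge1$ the function $Z_{2j}$ vanishes at all nodes of positive age, and
$$\lambda_{2j+1}=48-\lambda_{2j},\qquad\lambda_{2j+2}=\lambda_{2j}+\tfrac9{20}(20-\lambda_{2j}).$$
Hence $\lambda_{2j}=20-5(11/20)^{j-1}$. The increments $W_{t+1}(e_1)-W_t(e_1)=240-\lambda_t$ tend to $220$ along even times and to $212$ along odd times. So $W_t(e_1)-tV$ has no limit, contrary to [21, Lemma 4.2]. The NVI policy nevertheless has bounded excess cost, by the Theorem.

Now start from $\mu$ and let the action at time $t$ be greedy for $W_{2t}$. Since $15\le\lambda_{2t}<20$ for $t\ge1$, this policy produces at $\mu$ and at $T_0\mu$, and replaces at all other nodes. A cycle has mean length $49/20$, and with probability $9/20$ it incurs the discrepancy $\Phi(T_0\mu,0)=4$. The average cost is therefore $V+36/49$.

**EXAMPLE 5.2** *Without monotonicity, the NVI policy can be suboptimal when $d=3$.*

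Let $X=\{0,\dots,5\}$ and $\mu=e_0$, and let the observations be fair coin tosses. Under production the machine moves as follows:
$$0\to1,\qquad1\to2\text{ or }3\text{ according to the observed coin},\qquad2\to5,\qquad3\to4\to5 .$$
State $5$ is absorbing. Take $c=(0,0,11,19,2,20)$ and $R=30$, so that $f=(20,20,9,1,18,0)$ and $r=10$.

Conditions (C1) and (C2) hold, and unit masses are updated to unit masses. The values of $Z^*$ at $e_0,\dots,e_4$ are $(20,10,0,0,8)$. Thus $\lambda^*=10$, $V=10$, $\Phi(e_2,0)=\Phi(e_3,0)=1$ and $d=3$.

At the same five beliefs, $Z_1=(20,20,9,1,18)$ and $Z_2=(30,15,0,9,8)$. For $j\ge1$ and $z=2^{-j}$, induction in (7) gives:

| $t$ | $Z_t(e_0)$ | $Z_t(e_1)$ | $Z_t(e_2)$ | $Z_t(e_3)$ | $Z_t(e_4)$ | $\lambda_t$ |
|---|---|---|---|---|---|---|
| $3j$ | $19-8z$ | $9-9z$ | $0$ | $0$ | $(7-18z)^+$ | $9-8z$ |
| $3j+1$ | $20-z$ | $11+8z$ | $8z$ | $0$ | $9+8z$ | $10-z$ |
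| $3j+2$ | $21+9z$ | $10+5z$ | $0$ | $9z$ | $8+z$ | $11+9z$ |

For $t\ge2$ the NVI policy produces in states $0$ and $1$ and replaces in state $5$. On arrival in $\{2,3\}$ it acts as follows.

- At time $3j$ it replaces in state $3$ and produces in state $2$. The next arrival in $\{2,3\}$ comes $3$ or $4$ periods later, respectively.
- At time $3j+1$ it replaces in state $2$. In state $3$ it produces, and it produces again in state $4$. The next arrival comes $3$ or $5$ periods later, respectively.

Start from $p_0=\hat p_0=e_5$. The policy produces at time $0$, replaces at time $1$, and first arrives in $\{2,3\}$ at time $4$. The residues modulo $3$ of the later arrival times are independent and uniform on $\{0,1\}$. The mean time between arrivals is therefore $15/4$, and each arrival incurs a discrepancy of $1$ with probability $1/2$. The average cost is $V+2/15$ w.p.1.

## 6. Conclusions

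Under (C1) and (C2), on a parameter set of finite diameter, the expected excess cost of the NVI adaptive policy in a monotone replacement model is bounded by a constant multiple of one plus the expected cumulative estimation error. This holds whether or not value iteration converges. For the recursive form, monotonicity can be dropped when the period is at most two, and Example 5.2 shows that it cannot be dropped at period three.

Several questions remain open. Our constant depends on the true parameter, and we do not know whether it can be chosen uniformly over compact monotone families. We have not settled the plug-in form for non-monotone models of period two. Finally, inspection or partial repair would give the policy other ways to change its phase relative to the oscillation, so models with these actions require a separate analysis.
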